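# Generalized Linear Fractional Programming on the Simplex With Nearly Optimal First-Order Complexity

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper studies how many matrix-vector products are needed to minimize the largest of $m$ linear ratios over the unit simplex in $\mathbb R^n$ to relative accuracy $\varepsilon$. The numerators are nonnegative but otherwise arbitrary, and the denominators take values in a known interval $[1,\kappa]$. Combining entropy smoothing with a two-sided normalization, we give a deterministic algorithm that returns a solution and a dual certificate after $O(\sqrt\kappa\,\varepsilon^{-1}\log^7((m+n)\kappa/\varepsilon))$ products. We then prove that every algorithm with this access to the data, even a randomized one, needs $\Omega(\sqrt\kappa/\varepsilon)$ products. This lower bound holds for $\kappa\ge33$ and $\varepsilon\le\min\{1/40,1/\ln\kappa\}$, in dimension polynomial in $\kappa/\varepsilon$. The exponent $1/2$ of $\kappa$ is also optimal for every fixed $\varepsilon\le1/40$, among bounds that are polylogarithmic in the dimension.

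Keywords. Generalized fractional programming, ratio games, entropy smoothing, normalization, oracle complexity

## 1 Introduction

A decision maker who accepts an approximate solution needs to know what the chosen accuracy will cost, and whether another method could deliver it for less. In this paper we study both questions for generalized fractional programming (GFP), where the largest of several ratios is minimized. We treat linear ratios with nonnegative numerators over a simplex. This case goes back to the model of an expanding economy [von Neumann, 1945] and is also known as a ratio game [Schroeder, 1970].

The standard solution methods replace a GFP problem by a sequence of nonsmooth auxiliary problems [Dinkelbach, 1967; Crouzeix, Ferland and Schaible, 1985]. Birbil, Frenk and Zhang [2004] smooth these problems and let the user set the smoothing parameter. Their error bound involves the smallest value $g_*$ of a denominator, and their iteration bound involves the largest value $g^*$. The resulting tradeoff between effort and precision is therefore governed by $\kappa=g^*/g_*$. They also observe that the normalization of Crouzeix, Ferland and Schaible [1986] sharply reduces the iteration counts in their experiments. This raises the question of how much of the dependence on $\kappa$ can be removed, once the work inside the auxiliary problems is counted as well.

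For smoothing methods, the natural unit of work is a matrix-vector product. Let $w\ge\kappa$ bound both the denominators and the numerators, scaled so that $g_*$ and the optimal value equal one. Treating the auxiliary problems as matrix games gives relative accuracy $\varepsilon$ with $\tilde O(w/\varepsilon)$ products [Nemirovski, 2004; Nesterov, 2005], where $\tilde O$ hides logarithmic factors. The recent algorithm of Karmarkar, O'Carroll and Sidford [2026] improves this to $\tilde O((w/\varepsilon)^{2/3})$. For matrix games the exponent $2/3$ is optimal among deterministic methods [Kornowski and Shamir, 2024], and an extension to randomized methods is reported in [Wu and Fang, 2026].

When $\kappa=1$ the problem is a packing linear program, and the size of the numerators is known to be irrelevant [Luby and Nisan, 1993; Allen-Zhu and Orecchia, 2015]. For this case Diakonikolas and Kornowski [2026] show that the deterministic complexity is $1/\varepsilon$, up to logarithmic factors. To our knowledge, the best available dependence on $\kappa$ has been $\kappa^{2/3}$, and only for bounded numerators. At fixed accuracy, a logarithmic dependence has not been excluded.

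Our main contribution is to show that the right order is $\sqrt\kappa/\varepsilon$. We attain it up to logarithmic factors, with no bound on the numerators. We also prove a matching lower bound for randomized methods when $\kappa\ge33$ and $\varepsilon\le\min\{1/40,1/\ln\kappa\}$, in polynomial dimension. The main idea of the algorithm is to normalize both the rows and the columns of a smoothed auxiliary problem. Such a normalization stays valid until the iterate has moved a squared Hellinger distance of $\kappa^{-1/2}$, and moves of this size can occur only $\tilde O(\sqrt\kappa)$ times. The lower bound joins about $\sqrt\kappa$ chains, each of length about $1/\varepsilon$, through a tree of constraints.

## 2 Generalized Linear Fractional Programming and The First-Order Model

We write $\mathbf 1$ for an all-ones vector and $|x|$ for the $\ell_1$-norm. Inequalities and functions are applied to vectors componentwise. Let $X:=\{x\in\mathbb R^n_+:|x|=1\}$, and for $m\times n$ matrices $A$ and $B$ consider

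$$\lambda^*:=\min_{x\in X}p(x),\qquad p(x):=\max_{i}\frac{(Ax)_i}{(Bx)_i}.\tag{P}$$

Affine ratios over a polytope given by its vertices take this form in barycentric coordinates.

**Assumption 2.1** *We have $A_{ij}\ge0$ and $1\le B_{ij}\le\kappa$ for all $i,j$, where $\kappa$ is known.*

For nonzero $y\ge0$ define $q(y):=\min_j (A^Ty)_j/(B^Ty)_j$. Since

$$q(y)\le \frac{y^TAx}{y^TBx}\le p(x),$$

a pair with $p(x)\le(1+\varepsilon)q(y)$ certifies that $p(x)\le(1+\varepsilon)\lambda^*$. Both $p$ and $q$ are invariant under positive scaling of their arguments.

A *query* submits any $(x,y)\in\mathbb R^n\times\mathbb R^m$ and receives $Ax$, $Bx$, $A^Ty$ and $B^Ty$. A *first-order method* knows $m,n,\kappa,\varepsilon$, accesses the matrices only through queries, and computes with exact real numbers. Its queries need not lie in the span of earlier answers. We can now state the two results.

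**Theorem 2.1** *Let Assumption 2.1 hold and $0<\varepsilon\le1$. A deterministic first-order method finds $x\in X$ and a nonzero $y\ge0$ with $p(x)\le(1+\varepsilon)q(y)$, using*

$$O\Big(\frac{\sqrt\kappa}{\varepsilon}\log^7\frac{(m+n)\kappa}{\varepsilon}\Big)$$

*queries and $O(m+n)$ further operations per query.*

**Theorem 2.2** *For every integer $k\ge2$ there is a constant $C_k$ with the following property. For $\kappa\ge33$ and $0<\varepsilon\le1/40$ there are $m,n\le(\kappa/\varepsilon)^{C_k}$ such that any randomized first-order method that, on every $m\times n$ instance satisfying Assumption 2.1, returns with probability at least $1/2$ a point $x\in X$ with $p(x)\le(1+\varepsilon)\lambda^*$, makes in the worst case at least*

$$\frac{\kappa^{1/2-\varepsilon/\ln k}}{480\,k\,\varepsilon}$$

*queries.*

If in addition $\varepsilon\le1/\ln\kappa$, the choice $k=2$ gives $\Omega(\sqrt\kappa/\varepsilon)$. The two theorems then agree up to a power of $\log(\kappa/\varepsilon)$. For fixed $\varepsilon\le1/40$, a large $k$ excludes every bound of the form $O(\kappa^{\theta}\log^{O(1)}(m+n))$ with $\theta<1/2$.

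## 3 The Normalized Approximation Approach

In this section we prove Theorem 2.1. We use the skew-symmetric form of a game, as in [Grigoriadis and Khachiyan, 1995]. The inner iteration is mirror-prox [Nemirovski, 2004]. The outer iteration is a proximal point method whose step is searched so that the subproblem stays stable, a design used for matrix games in [Karmarkar, O'Carroll and Sidford, 2025]. The new ingredients are the normalization (3.4) and the stability argument in Lemma 3.2.

We first test the value $\lambda=1$. In Sections 3.1 to 3.3, let $0<\gamma\le1$, and suppose that all entries of $A+B$ are at most a known number $U\ge\kappa$. Section 3.4 removes this restriction. Put $N:=m+n$, and for $z=(x,y)\in\mathbb R^N$ define

$$Sz:=\big((B-A)^Ty,\ (A-B)x\big),\qquad Mz:=\big((A+B)^Ty,\ (A+B)x\big).$$

The matrix $S$ is skew-symmetric, $M$ is symmetric, and $|S_{il}|\le M_{il}\le U$. We call the first $n$ coordinates *columns* and the others *rows*. Our aim is to find a nonzero $Z\ge0$ with

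$$SZ\le6\gamma\,(MZ+|Z|\mathbf 1).\tag{3.1}$$

We use the parameters

$$\omega:=\frac{10NU}{\gamma},\quad \delta:=\omega^{-8},\quad L:=\ln\frac4\delta,\quad \sigma:=\frac\gamma L,\quad \rho:=\frac1{\sqrt\kappa},\quad \eta_{\max}:=\frac\rho\sigma .$$

They satisfy

$$25\le L\le2\omega,\qquad \rho\ge\frac{20}\omega,\qquad \sigma\ge\frac{10}{\omega^{2}},\qquad NU\eta_{\max}\le\frac{\omega^2}5.\tag{3.2}$$

For positive vectors let $V(u,v):=\sum_i\big(u_i\ln(u_i/v_i)-u_i+v_i\big)$. We need the standard inequalities

$$V(u,v)\ge\|\sqrt u-\sqrt v\|_2^2,\qquad V(u,v)\ge\sum_i\frac{(u_i-v_i)^2}{2\max\{u_i,v_i\}}.\tag{3.3}$$

### 3.1 The Auxiliary Problem

Fix a center $c\ge\delta\mathbf 1$ with $|c|=1$ and a step $\eta\in[0,\eta_{\max}]$. The normalization is given by

$$t:=Mc+\mathbf 1,\qquad D:=\operatorname{diag}\Big(\frac1{1+\sigma\eta t_i}\Big).\tag{3.4}$$

The auxiliary problem is to find $v^*=v^*(\eta)\in[\delta,2]^N$ such that

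$$\big\langle \ln(v^*/c)-\eta DSDv^*,\ u-v^*\big\rangle\ge0\quad\text{for all }u\in[\delta,2]^N.\tag{3.5}$$

This is the optimality condition of the game with matrix $A-B$, after normalization on both sides and entropy smoothing for both players. The operator in (3.5) is continuous and $\frac12$-strongly monotone on the box. Hence $v^*$ exists and is unique, and $v^*(0)=c$. We write $\psi(\eta):=V(v^*(\eta),c)$.

**Lemma 3.1** *The following statements hold.*

1. *We have $|v^*|+\psi(\eta)\le1+\frac12\omega^{-6}$. Consequently, (3.5) holds for all $u\ge\delta\mathbf 1$, and $\ln(v^*/c)\ge\eta DSDv^*$.*
2. *The function $\psi$ is $\omega^2$-Lipschitz on $[0,\eta_{\max}]$.*

*Proof.* The $i$th component of the operator at $v^*$ is nonpositive if $v_i^*>\delta$. If $v_i^*=\delta$, it is at most $\eta U|v^*|$, because $c_i\ge\delta$. Skew-symmetry and (3.2) now give

$$\psi(\eta)+|v^*|-1=\langle \ln(v^*/c),v^*\rangle\le N\delta\eta U|v^*|\le\tfrac15\omega^{-6}|v^*|.$$

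Hence $|v^*|<2$, the upper bounds of the box are inactive, and the first part follows.

For $a,b\ge0$, the derivative of $\eta/((1+a\eta)(1+b\eta))$ has absolute value at most one. Every entry of $\eta DSD$ is therefore $U$-Lipschitz in $\eta$. Strong monotonicity and $|v^*|\le2$ yield

$$\|v^*(\eta)-v^*(\eta')\|_2\le4\sqrt N\,U|\eta-\eta'|.$$

On the box, the partial derivatives of $V(\cdot,c)$ are at most $L$ in absolute value. So $\psi$ is Lipschitz with constant $4NUL\le\omega^2$. □

### 3.2 Solving the Auxiliary Problem

Let $Q:=\sigma\eta DSD$ and $h:=10^{-4}L^{-2}$, and define

$$\mathcal T(v,g)_i:=\max\Big\{\delta,\ v_i\exp\big(h\,(g_i-\sigma\ln(v_i/c_i))\big)\Big\}.$$

**Algorithm 3.1** Auxiliary Problem

1. Set $v^0:=c$ and $r:=0$.
2. Set $u^r:=\mathcal T(v^r,Qv^r)$ and $v^{r+1}:=\mathcal T(v^r,Qu^r)$, and then $r:=r+1$.
3. If $\|\sqrt{v^r}-\sqrt c\|_2^2>\rho$, report failure. Otherwise, if $r\ge2L/(h\sigma)$, return $\hat v:=v^r$. Otherwise go to Step 2.

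One run uses $O(L^4/\gamma)$ queries. To analyze it, write $P:=\sigma\eta DMD=P_A+P_B$, where the two terms collect the contributions of $A$ and of $B$. Then $Qv$ equals $P_Av-P_Bv$ on the rows and $P_Bv-P_Av$ on the columns.

Since $\sigma\eta D_{ii}\le\min\{\rho,1/t_i\}$, we have $Pc\le\mathbf 1$, and the entries of $P_B$ are at most $\rho\kappa=1/\rho$. Call $v\ge\delta\mathbf 1$ *near* if $\|\sqrt v-\sqrt c\|_2^2\le\rho$. From $v\le2c+2(\sqrt v-\sqrt c)^2$, every near $v$ satisfies

$$v\le4\cdot\mathbf 1,\qquad P_Bv\le4\cdot\mathbf 1,\qquad |\sigma\ln(v_i/c_i)|\le1\ \text{ for all }i.\tag{3.6}$$

Nearness gives no such bound on $P_Av$. The next lemma shows that the iteration itself supplies one.

**Lemma 3.2** *Suppose $v^0,\dots,v^r$ are near, and put $a^r:=P_Av^r$. Then $a_i^r\le100L$ for every row $i$. Moreover, every column $j$ with $a_j^r>2000L^2$ has $v_j^r=\delta$.*

*Proof.* We first record what the assertion at time $s$ implies for the next step. Write $v,u,v^+,a$ for $v^s,u^s,v^{s+1},a^s$, and call a column *dormant* if $a_j>2000L^2$.

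By (3.6), the exponent in the definition of $u$ is negative on dormant columns. On all other coordinates its absolute value is at most $h(2000L^2+5)<\ln2$. Dormant columns thus stay at $\delta$, and $v/2\le u\le2v$. It follows that $a/2\le P_Au\le2a$ and $P_Bu\le8\cdot\mathbf 1$. Therefore

$$v_j^+\le\max\{\delta,\ v_je^{h(9-a_j/2)}\}\le e^{9h}v_j\quad\text{for every column }j,\tag{3.7}$$

$$v_ie^{h(a_i/2-9)}\le v_i^+\le e^{300hL}v_i\quad\text{for every row }i.\tag{3.8}$$

In particular,

$$u\le2v,\qquad v^+\le2v,\qquad v_j=u_j=v_j^+=\delta\ \text{ on dormant columns}.\tag{3.9}$$

We now use induction on $r$, starting from $a^0\le\mathbf 1$. Assume the assertion for all $s<r$.

For a row $i$, the number $a_i^s$ is a nonnegative combination of column coordinates. Hence $a_i^{s+1}\le e^{9h}a_i^s$ by (3.7). Let $W:=\lfloor1/(9h)\rfloor$, so that $hW\ge1/10$. If $a_i^r>100L$, then $r>W$, and $a_i^s>100L/e$ for $r-W\le s\le r$. Relation (3.8) gives

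$$\ln\big(v_i^r/v_i^{r-W}\big)\ge\frac1{10}\Big(\frac{100L}{2e}-9\Big)>L.$$

This is impossible, since both values lie in $[\delta,4]$.

For a column $j$, relation (3.8) gives $a_j^{s+1}\le e^{300hL}a_j^s$. Let $W':=\lfloor1/(300hL)\rfloor$, so that $hW'\ge1/(301L)$. If $a_j^r>2000L^2$, then $r>W'$, and $a_j^s/2>367L^2$ during the last $W'$ steps. By (3.7),

$$v_j^r\le\max\Big\{\delta,\ 4\exp\Big(-\frac{367L^2-9}{301L}\Big)\Big\}=\delta.$$

This completes the induction. □

**Lemma 3.3** *If $\psi(\eta)\le\rho/4$, then Algorithm 3.1 does not fail. Whenever it does not fail, $\|\hat v-v^*\|_\infty\le\delta$.*

*Proof.* Suppose $v^0,\dots,v^r$ are near, and write $v,u,v^+$ for $v^r,u^r,v^{r+1}$. Put $\tau:=h/(1-h\sigma)\le2h$ and $R:=\sigma V(\cdot,c)$. The point $\mathcal T(v,g)$ minimizes

$$\tau R(\cdot)-\tau\langle g,\cdot\rangle+V(\cdot,v)$$

over $[\delta,\infty)^N$. At any point $u'$ of this set, the objective exceeds its minimum by at least $(1+\tau\sigma)V(u',\mathcal T(v,g))$.

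Apply this with $(g,u')=(Qv,v^+)$ and with $(g,u')=(Qu,v^*)$. Adding the two inequalities and using $\langle Qu,u\rangle=0$, we obtain

$$\begin{aligned}&\tau\big[R(u)-R(v^*)+\langle Qu,v^*\rangle\big]+(1+\tau\sigma)V(v^*,v^+)\\&\qquad\le V(v^*,v)+\tau\langle Q(u-v),v^+-u\rangle-V(u,v)-V(v^+,u).\end{aligned}\tag{3.10}$$

The bracket is nonnegative. Indeed, convexity and Lemma 3.1 give $R(u)-R(v^*)\ge\langle Qv^*,u-v^*\rangle=-\langle Qu,v^*\rangle$.

Let $\alpha:=u-v$ and $\beta:=v^+-u$. By (3.9), both vanish on dormant columns. On all other coordinates, $\tau(Pv)_i\le2h(2000L^2+4)\le1/2$. Since $P$ is symmetric and $|Q_{il}|\le P_{il}$,

$$\tau\langle Q\alpha,\beta\rangle\le\frac\tau2\sum_{i,l}P_{il}\Big(\beta_i^2\frac{v_l}{v_i}+\alpha_l^2\frac{v_i}{v_l}\Big)=\frac\tau2\sum_i(Pv)_i\frac{\alpha_i^2+\beta_i^2}{v_i}\le\sum_i\frac{\alpha_i^2+\beta_i^2}{4v_i}.$$

By (3.3) and (3.9), the last sum is at most $V(u,v)+V(v^+,u)$. So (3.10) reduces to

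$$V(v^*,v^{r+1})\le(1-h\sigma)V(v^*,v^r).$$

If $\psi(\eta)\le\rho/4$, then (3.3) and the triangle inequality give $\|\sqrt{v^{r+1}}-\sqrt c\|_2\le2\sqrt{\psi(\eta)}\le\sqrt\rho$. By induction, no failure occurs.

Finally, $\psi(\eta)\le2$ by Lemma 3.1. Any run without failure therefore ends with $V(v^*,\hat v)\le2e^{-2L}=\delta^2/8$. The second inequality in (3.3) gives the stated accuracy. □

### 3.3 The Sequence of Auxiliary Problems

**Algorithm 3.2** Normalization and Approximation

1. Set $z^0:=\mathbf 1/N$, $\eta_0:=1/U$ and $k:=1$.
2. Set $c^k:=z^{k-1}/|z^{k-1}|$ and $\bar\eta:=\min\{\eta_{\max},\,2|z^{k-1}|\eta_{k-1}\}$.
3. Run Algorithm 3.1 with center $c^k$ and step $\bar\eta$. If it succeeds, set $\eta_k:=\bar\eta$. Otherwise bisect $[0,\bar\eta]$, moving the left endpoint after a success and the right endpoint after a failure. Stop when the length is at most $\omega^{-3}$, and let $\eta_k$ be the left endpoint.
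4. With $D$ and $\hat v$ belonging to $\eta_k$, set $z^k:=D\hat v+2\delta\mathbf 1$.
5. If $\prod_{l=1}^k|z^l|\le1/(eN)$, return $Z:=\sum_{l=0}^k\eta_lz^l$. Otherwise set $k:=k+1$ and go to Step 2.

**Lemma 3.4** *All centers satisfy $c^k\ge\delta\mathbf 1$, and Algorithm 3.2 stops after $O(\sqrt\kappa\,L^6/\gamma)$ queries.*

*Proof.* We show by induction that $|z^k|\le1$, which implies $c^{k+1}\ge\delta\mathbf 1$.

Suppose bisection is used in iteration $k$. By Lemma 3.3, $\psi>\rho/4$ at the right endpoint. Lemma 3.1 and (3.2) then give $\psi(\eta_k)\ge\rho/5$. As $\psi(0)=0$, they also give $\eta_k\ge\omega^{-3}$. In particular, $\eta_k$ comes from a successful run.

In every iteration, Lemma 3.3 gives

$$Dv^*\le z^k\le Dv^*+3\delta\mathbf 1.\tag{3.11}$$

Since $t\ge\mathbf 1$, Lemma 3.1 implies

$$|z^k|\le\frac{1-\psi(\eta_k)}{1+\sigma\eta_k}+\omega^{-6}.\tag{3.12}$$

Call iteration $k$ *long* if it uses bisection or if $\eta_k=\eta_{\max}$. In both cases $\eta_k\ge\omega^{-3}$, and (3.12) yields $|z^k|\le1-\rho/10$.

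If $k$ is not long, let $k_0$ be the last long iteration before it, or $k_0=0$ if there is none. All earlier $|z^l|$ are at most one, and the algorithm has not stopped. Hence

$$\eta_k=2^{k-k_0}\eta_{k_0}\prod_{l=k_0}^{k-1}|z^l|\ge\frac{2^{k-k_0}\omega^{-3}}{eN}\ge2^{k-k_0}\omega^{-4}.$$

Thus $\sigma\eta_k\ge10\omega^{-6}$, and (3.12) gives $|z^k|\le1$. This completes the induction. Since $\eta_k\le\omega^2$, the same display shows that $k-k_0\le6\log_2\omega$.

By the stopping rule, there are $O(\sqrt\kappa\,L)$ long iterations. Each uses $O(L)$ runs of Algorithm 3.1. Every stretch of other iterations has length $O(L)$, with one run per iteration. The total is $O(\sqrt\kappa\,L^2)$ runs. □

**Lemma 3.5** *The output of Algorithm 3.2 satisfies (3.1).*

*Proof.* Fix an iteration $k$, write $\eta=\eta_k$, and put $\ell_i:=\ln(v_i^*/c_i^k)\le L$. By Lemma 3.1,

$$\eta(SDv^*)_i\le(1+\sigma\eta t_i)\ell_i\le\ell_i+\gamma\eta t_i.$$

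By (3.11),

$$\ell_i\le\ln(z_i^k/c_i^k)+\ln(1+\sigma\eta t_i)\le\ln(z_i^k/c_i^k)+\gamma\eta t_i.$$

Replacing $Dv^*$ by $z^k$ changes $(SDv^*)_i$ by at most $3NU\delta\le\gamma t_i$. Therefore

$$\eta_k(Sz^k)_i\le\ln|z^k|+\ln\frac{c_i^{k+1}}{c_i^k}+3\gamma\eta_k\big((Mc^k)_i+1\big),$$

where $c^{k+1}=z^k/|z^k|$ is defined for the last iteration as well.

Sum over $k\ge1$. By the stopping rule, the logarithmic terms add up to at most $-\ln(eN)+\ln N=-1$. This absorbs $\eta_0(Sz^0)_i\le1$. With $C:=\sum_{k\ge1}\eta_kc^k$ we obtain

$$SZ\le3\gamma(MC+|C|\mathbf 1).$$

Step 2 ensures that $\eta_kc^k\le2\eta_{k-1}z^{k-1}$. Hence $C\le2Z$, and the result follows. □

### 3.4 The Search for the Optimal Value

*Proof of Theorem 2.1.* One query gives the column sums of $A$. Let $s$ be the smallest. The corresponding vertex $x$ of $X$ has $p(x)\le s$, while $q(\mathbf 1)\ge s/(m\kappa)$. If $s=0$ we are done.

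Otherwise put $\gamma:=\varepsilon/200$. To test a value $\lambda\ge s/(m\kappa)$, discard the columns with $(A^T\mathbf 1)_j>2m\kappa^2\lambda/\gamma$. At least one column remains. Apply Algorithm 3.2 to the remaining columns $\hat A,\hat B$ of $A/\lambda$ and $B$, with $U:=3m\kappa^2/\gamma$. Let $Z=(x,y)$ be the output.

If $|x|\ge|Z|/2$, then $|Z|\mathbf 1\le2\hat Bx$, and (3.1) gives

$$(1-6\gamma)\hat Ax\le(1+18\gamma)\hat Bx.$$

After padding $x$ with zeros, we have $p(x)\le e^{27\gamma}\lambda$.

If $|y|\ge|Z|/2$, the same argument gives

$$(1+6\gamma)\hat A^Ty\ge(1-18\gamma)\hat B^Ty.$$

Scale $y$ so that $|y|=1$, and set $y':=y+\gamma\mathbf 1/(m\kappa)$. Then $B^Ty'\le(1+\gamma)B^Ty\le2\kappa\mathbf 1$. Every discarded column has $(A^Ty')_j\ge2\kappa\lambda$. Considering both kinds of columns, we get $q(y')\ge e^{-27\gamma}\lambda$.

Keep the best values $p$ and $q$ found so far, and test $\lambda=\sqrt{pq}$. A test replaces $\ln(p/q)$ by at most $\frac12\ln(p/q)+27\gamma$. Initially $\ln(p/q)\le\ln(m\kappa)$. So after $O(\log((m+n)\kappa/\varepsilon))$ tests we have $\ln(p/q)\le\varepsilon/2\le\ln(1+\varepsilon)$. Lemma 3.4 gives the number of queries, and all other work consists of componentwise operations and sums. □

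## 4 Limits on Performance Improvement

In this section we prove Theorem 2.2. The auxiliary notation of Section 3 is no longer in force.

Three earlier ideas guide the construction. Chains built with entries that grow with $1/\varepsilon$ appear in the packing lower bound of Diakonikolas and Kornowski [2026]. The tree of intervals is modeled on the search for a first disagreement in refereed games [Feige and Kilian, 1997]. Truncated likelihood ratios for adaptive queries to a Gaussian matrix are used by Simchowitz, El Alaoui and Recht [2018].

### 4.1 A Family of Hard Problems

Put $a:=1+4\varepsilon$, $K:=\kappa-3$ and $\ell:=\lfloor1/(40\varepsilon)\rfloor$. Let $d\ge0$ be the largest integer with $30(ak^2)^d\le K$, and set $D:=k^d$ and $T:=D\ell$.

By maximality, $kD\ge(K/30)^\theta$, where $\theta:=1/(2+\log_ka)$ lies in $[\frac12-\varepsilon/\ln k,\ \frac12]$. Since $K/30\ge\kappa/33$ and $\ell\ge1/(80\varepsilon)$,

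$$T\ge\frac{\kappa^{1/2-\varepsilon/\ln k}}{480\,k\,\varepsilon}.\tag{4.1}$$

We show that $T-1$ queries do not suffice.

Form a tree with root $I_0:=[0,T]$ by repeatedly splitting each interval into $k$ equal parts. Stop at depth $d$, where there are $D$ leaves of length $\ell$. The columns and rows of the instance are arranged in *blocks*, and each block has at most $k+1$ integer *marks*.

- Every node $I$ has a column block $C_I$. Its marks are the endpoints of $I$ and of the children of $I$.
- Every leaf $J=[s,t]$ has column blocks $C_{J,r}$ for $r=s,\dots,t$, with marks $\{s,r,t\}$.
- Every node $[s,t]\ne I_0$ has a row block with marks $\{s,t\}$.
- Every leaf $J=[s,t]$ has a further row block with marks $\{s,t\}$. It also has row blocks indexed by $(J,r)$ for $r=s,\dots,t-1$, with marks $\{s,r,t\}$.

There are at most $8T$ blocks. We add one row that belongs to no block.

Let $\nu$ be a large integer, and put $\nu_g:=\nu^{9^{k+1-g}}$ for $0\le g\le k+1$. Every block has $\nu_0$ indices. For each of its marks it contains a random subset, called a *class*. The classes of a block are nested and shrink as the mark increases.

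The class of the $g$th smallest mark has size $\nu_g$, except in the row and column blocks indexed by $(J,r)$. There the mark $r$ always has size $\nu_2$, the mark $s$ has size $\nu_1$ if $s<r$, and the mark $t$ has size $\nu_3$ if $t>r$.

A class $w$ is drawn from its *predecessor*, which is the previous class or else the whole block. Cut the predecessor, in the order of its indices, into $|w|$ equal groups, and pick one index uniformly from each group. All choices are independent. Notice that the predecessor has at least $|w|^9$ elements.

For a column block $C$ with mark $\tau$, let $C(\tau)$ be the sum of the $x_j$ over the class of $\tau$. For a row, let $b_\tau\in\{0,1\}$ indicate membership in the class of $\tau$ in its block. We define matrices $F$ and $G$ by writing out the system $Fx\le Gx$.

The single row is

$$\mu\,\mathbf 1^Tx\le C_{I_0}(0),\tag{4.2}$$

where $1/\mu$ is the number of nodes plus $D$, so that $\mu\ge1/(3D)$. The rows of a node $J=[s,t]$ with parent $I$ are

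$$b_sC_I(s)-b_tC_I(t)\le b_sC_J(s)-b_tC_J(t).\tag{4.3}$$

The rows of the further block of a leaf $J=[s,t]$ are

$$b_sC_J(s)-b_tC_J(t)\le\sum_{r=s}^t\big(b_sC_{J,r}(s)-b_tC_{J,r}(t)\big).\tag{4.4}$$

Finally, the rows of block $(J,r)$ are

$$(\ell+1)\big[b_rC_{J,r}(r)-b_tC_{J,r}(t)+b_sC_{J,r+1}(s)-b_rC_{J,r+1}(r+1)\big]\le b_sC_J(s)-b_tC_J(t).\tag{4.5}$$

Because the classes are nested, $F\ge0$ and all entries of $G$ are $0$ or $1$.

The random instance is

$$A:=2\cdot\mathbf 1\mathbf 1^T+KF+\nu^{-1/4}\,\Xi_1,\qquad B:=2\cdot\mathbf 1\mathbf 1^T+KG+\nu^{-1/4}\,\Xi_2,$$

where $\Xi_1$ and $\Xi_2$ have independent standard Gaussian entries. We call the instance *regular* if all entries of the two noise terms are at most $\varepsilon$ in absolute value. A regular instance satisfies Assumption 2.1.

The next lemma shows that a good solution must put mass on the last class of the root.

**Lemma 4.1** *On a regular instance, every $x\in X$ with $p(x)\le(1+\varepsilon)\lambda^*$ has $C_{I_0}(T)\ge1/(7D)$.*

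*Proof.* Place mass $\mu$ in the smallest class of each $C_I$, and mass $\mu/(\ell+1)$ in the smallest class of each $C_{J,r}$. This point of $X$ satisfies (4.2) to (4.5) with equality in every row. Hence $\lambda^*\le(2+\varepsilon)/(2-\varepsilon)\le1+2\varepsilon$.

The given $x$ therefore has $p(x)\le a$. This implies

$$Fx\le aGx+\zeta\mathbf 1,\qquad \zeta:=11\varepsilon/K.$$

In each row block we use a row of the smallest class, so that all $b_\tau$ equal one. For a node $I=[s,t]$ write $\Delta_I:=C_I(s)-C_I(t)\ge0$.

For a leaf $J$, let $\Sigma_J$ be the right-hand side of (4.4). The left-hand sides of (4.5) add up to $(\ell+1)\Sigma_J$. Thus

$$\Delta_J\le a\Sigma_J+\zeta,\qquad \Sigma_J\le\frac\ell{\ell+1}(a\Delta_J+\zeta).$$

Since $1-a^2\ell/(\ell+1)\ge1/(\ell+1)-9\varepsilon\ge11\varepsilon$, it follows that $\Delta_J\le3/K$.

For an internal node $I$, summing (4.3) over its children gives $\Delta_I\le a\sum_J\Delta_J+k\zeta$. The tree has fewer than $2D$ nodes, and so

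$$\Delta_{I_0}\le a^d(3D/K+2D\zeta)\le4a^dD/K.$$

Relation (4.2) and the choice of $d$ now yield

$$\frac1{3D}\le a\big(\Delta_{I_0}+C_{I_0}(T)\big)+\zeta\le\frac{5a^dD}K+1.1\,C_{I_0}(T)\le\frac1{6D}+1.1\,C_{I_0}(T).$$

This gives the stated bound. □

### 4.2 What the Queries Reveal

Apart from row (4.2), the matrices $KF$ and $KG$ are linear combinations of *terms* $\mathbf 1_u\mathbf 1_w^T$. Here $u$ is a row class, $w$ is a column class, and $\mathbf 1_u,\mathbf 1_w$ are their indicator vectors. The absolute values of all coefficients add up to at most $\Gamma:=24\kappa T^2$. Inspection of (4.3) to (4.5) gives the following property.

(∗) *In every term, either $u$ and $w$ have the same mark, or they have marks $r$ and $r+1$ respectively and $|u|=|w|$.*

We take $\nu:=\lceil(\kappa/\varepsilon)^C\rceil$, with $C=C(k)$ so large that

$$\sqrt\nu\ge2T\Gamma^2,\qquad 8T^2\sqrt{42/\nu}\le\tfrac1{10},\qquad 4mn\,e^{-\varepsilon^2\sqrt\nu/2}\le\tfrac1{10}.\tag{4.6}$$

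This is possible because $T\le\sqrt\kappa/\varepsilon$ and $m,n\le9T\nu_0$. The dimensions are then as stated in Theorem 2.2. By the last inequality, the instance is regular with probability at least $9/10$.

Fix a deterministic method that makes $T-1$ queries, and regard its output as the $x$-part of a query number $T$. Apply Gram–Schmidt orthogonalization separately to the $x$-parts and the $y$-parts. This gives directions $\tilde x^\tau$ and $\tilde y^\tau$, each a unit vector or zero.

Call query $\tau$ *light* if the following holds in every block with a mark at least $\tau$: on the largest class $w$ with such a mark, all coordinates of the corresponding direction are at most $|w|^{-3}$ in absolute value. By nesting, that direction then has inner product at most $|w'|^{-2}$ in absolute value with $\mathbf 1_{w'}$, for every class $w'$ of the block with mark at least $\tau$.

**Lemma 4.2** *For $1\le\tau\le T$, the probability that queries $1,\dots,\tau-1$ are light and query $\tau$ is not light is at most $8T\sqrt{42/\nu}$.*

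*Proof.* Condition on all classes with marks below $\tau$. Call the other classes *hidden*, and denote their configuration by $\xi$. We view $Z=(A,B)$ as one vector, with the Frobenius inner product. Its mean is $W+E_\xi$, where $E_\xi$ collects the terms whose column class is hidden. By (∗), $W$ does not depend on $\xi$, and all classes in $E_\xi$ have marks at least $\tau-1$.

*The likelihood ratio.* Let $P_x$ and $P_y$ be the orthogonal projections onto the spans of the $x$-parts and the $y$-parts of the first $\tau-1$ queries. Given these queries, the answers are equivalent to $\Pi Z$. Here $\Pi$ is the orthogonal projection that acts on each matrix by

$$\Pi E=P_yE+EP_x-P_yEP_x.$$

Each query enlarges $\Pi$ by a projection that is determined by the earlier answers. By induction, conditionally on those answers, the unobserved component of $Z$ is Gaussian with the projected mean and with variance $\nu^{-1/2}$ in each direction. Multiplying the conditional densities, we find that for any fixed $E$ the likelihood ratio of the answers under mean $W+E$ against mean $W$ is

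$$\Lambda_E=\exp\Big(\sqrt\nu\,\big(\langle\Pi(Z-W),E\rangle-\tfrac12\|\Pi E\|^2\big)\Big).$$

Write $\mathbb E_0$ for the expectation under mean $W$. Then

$$\mathbb E_0\Lambda_E=1,\qquad \Lambda_E\Lambda_{E'}=\Lambda_{E+E'}\exp\big(\sqrt\nu\,\langle\Pi E,E'\rangle\big).\tag{4.7}$$

*Two configurations.* Let $\xi'$ be an independent copy of $\xi$. In each block, count the indices common to the largest hidden classes of $\xi$ and $\xi'$, and let $O$ be the total. The predecessors of these classes are not hidden. Hence $O$ is a sum of independent Bernoulli variables. A block whose largest hidden class has size $s$ contributes at most $s^{-7}$ to the mean. In particular, $\mathbb EO\le8T/\nu\le1$.

Let $\chi_\xi$ be the indicator that the first $\tau-1$ queries are light for $\xi$. Suppose $\chi_\xi=\chi_{\xi'}=1$. For every class $w$ with mark at least $\tau-1$, in either configuration, the projection of $\mathbf 1_w$ then has norm at most $\sqrt T|w|^{-2}$.

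Take a term $\mathbf 1_u\mathbf 1_w^T$ of $E_\xi$ and a term $\mathbf 1_{u'}\mathbf 1_{w'}^T$ of $E_{\xi'}$ in the same matrix. With $\alpha:=\langle P_y\mathbf 1_u,P_y\mathbf 1_{u'}\rangle$ and $\beta:=\langle P_x\mathbf 1_w,P_x\mathbf 1_{w'}\rangle$, we have

$$\big\langle\Pi(\mathbf 1_u\mathbf 1_w^T),\mathbf 1_{u'}\mathbf 1_{w'}^T\big\rangle=|w\cap w'|\,\alpha+|u\cap u'|\,\beta-\alpha\beta.$$

Here $|\alpha|,|\beta|\le T/\nu\le1$ and $|w\cap w'|\le O$. If $u$ and $u'$ are both hidden, then also $|u\cap u'|\le O$. If, say, $u$ is not hidden, then $|u|=|w|$ by (∗), and so $|u\cap u'|\,|\beta|\le T/|w|\le T/\nu$.

In all cases the expression is at most $2T(1+O)/\nu$ in absolute value. Summing over the terms and using (4.6), we get $\sqrt\nu\,\langle\Pi E_\xi,E_{\xi'}\rangle\le1+O$. Relation (4.7) now gives

$$\mathbb E_0\big[\chi_\xi\chi_{\xi'}\Lambda_{E_\xi}\Lambda_{E_{\xi'}}\big]\le e^{1+O}.\tag{4.8}$$

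*The next query.* Fix a block with a hidden class. Let $w(\xi)$ be its largest hidden class and $s$ the size of that class. Let $H$ be the set of coordinates on which the new direction exceeds $s^{-3}$ in absolute value. This set is determined by the first $\tau-1$ answers, and $|H|\le s^6$. Put

$$Y_j:=\mathbb E_\xi\big[\chi_\xi\,\Lambda_{E_\xi}\,1_{\{j\in w(\xi)\}}\big].$$

The probability that the earlier queries are light and $H$ meets $w(\xi)$ is at most

$$\mathbb E_0\sum_{j\in H}Y_j\le s^3\Big(\mathbb E_0\sum_jY_j^2\Big)^{1/2}\le s^3\Big(\mathbb E\big[\,|w(\xi)\cap w(\xi')|\,e^{1+O}\big]\Big)^{1/2},$$

by the Cauchy–Schwarz inequality and (4.8). Since the Bernoulli variables are independent, the last expectation is at most

$$e^2s^{-7}\exp\big((e-1)\mathbb EO\big)\le42s^{-7}.$$

The probability is therefore at most $\sqrt{42/s}\le\sqrt{42/\nu}$. A union bound over the blocks completes the proof. □

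*Proof of Theorem 2.2.* Suppose a method makes at most $T-1$ queries on all instances satisfying Assumption 2.1. Extend it to all instances by stopping it after $T-1$ queries and making it return some point of $X$. Fix its random choices, and add zero queries if it stops early.

By Lemma 4.2 and (4.6), with probability at least $4/5$ the instance is regular and all $T$ queries are light. The output $x$ lies in the span of $\tilde x^1,\dots,\tilde x^T$ and has $\|x\|_2\le1$. On this event,

$$C_{I_0}(T)\le\sqrt T\,\nu^{-2}<\frac1{7D},$$

and Lemma 4.1 gives $p(x)>(1+\varepsilon)\lambda^*$.

Averaging over the random choices of the method, we find a regular instance on which it fails with probability at least $4/5$. Hence at least $T$ queries are necessary, and (4.1) gives the result. □

### 4.3 Additional Remarks

The value and the gradient of any known smooth function of $(A-\lambda B)x$ can be computed with two queries, and the same holds after normalization by earlier denominators. Theorem 2.2 therefore applies to smoothed Dinkelbach-type methods for (P) whose auxiliary problems are solved from values and gradients. This includes quasi-Newton solvers, any choice of smoothing function, and any rule for updating $\lambda$.

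The theorem does not apply to methods that read the entries of the matrices directly. The interior-point method of Nesterov and Nemirovskii [1995] is one such method.

The hard instances have numerators of order $\kappa/\varepsilon$. If the entries of $A/\lambda^*$ are known to be $O(\kappa)$ and $\varepsilon<\kappa^{-1/2}$, the bound $\tilde O((\kappa/\varepsilon)^{2/3})$ obtained from matrix games is smaller than that of Theorem 2.1. We do not determine the joint dependence on $\kappa$ and $\varepsilon$ for that narrower class.

## 5 Conclusion

For linear ratios over a simplex, with nonnegative numerators and denominators in $[1,\kappa]$, smoothing and two-sided normalization give a certified solution with $\tilde O(\sqrt\kappa/\varepsilon)$ matrix-vector products. For $\kappa\ge33$ and $\varepsilon\le\min\{1/40,1/\ln\kappa\}$, no first-order method can improve on this in the worst case by more than logarithmic factors. Normalization thus removes a square root of the condition number, and the remaining square root is unavoidable in this model.

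The constants in Algorithms 3.1 and 3.2 were chosen for the proofs, and we report no numerical experiments. Reducing the logarithmic factors and extending the algorithm to convex numerators and concave denominators remain open.
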